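# The Rate-Distortion Function of Uniformly Stable Learning: Characterizing the Cost of Stability under Optimal Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Sugiyama and Uchida treat a sampling strategy as an encoder, its $n$ training samples of $b$ bits each as a codeword, and the learning algorithm as a decoder. We ask how many samples are needed when this decoder must be uniformly stable with parameter $\beta=c/n$. For binary classification with non-atomic inputs, we give an explicit formula that is a lower bound for every $b$ and is attained as $b\to\infty$. Suppose that distortion $d$ must be reached on $k$ observed regions with failure probability $\epsilon\le1/2$. If $c\ge2-3\epsilon$, about $kR_{\rm Sh}(d)/b+(1-2\epsilon)/\beta$ samples are necessary and sufficient, where $R_{\rm Sh}$ is Shannon's rate-distortion function. Below this threshold, the optimum is described by a continuum of unequally protected layers. The converse also yields a sharp generalization bound for stable algorithms trained on arbitrarily selected data.

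## 1 Introduction

Uniform stability limits how much one training sample can change the loss of a learned hypothesis [1, 2]. Regularized empirical risk minimization and stochastic gradient descent satisfy it with $\beta=O(1/n)$ under standard assumptions [1, 3]. Its consequences and its cost have mainly been studied under i.i.d. sampling.

Sugiyama and Uchida [4] proposed a framework in which sampling is optimized. A strategy observes $k$ random regions and chooses a dataset, from which an algorithm must learn a hypothesis that is accurate on those regions. They give a lower bound on the dataset size whose main ingredients are a rate-distortion term and a dispersion term. Stability enters through an estimate $2n\beta^2$ of one component of the dispersion. This estimate tends to zero when $\beta=c/n$.

However, stability is also a constraint on the decoder, since nearby codewords must have nearby reconstructions. This suggests the question of the present paper: **what is the rate-distortion function when the learning algorithm is required to be stable?**

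Our first contribution is a representation of stable algorithms (Theorem 4.3). The mean output of any such algorithm is approximately an average of layers. Each layer uses only part of the dataset, and its information content is essentially bounded by the dual total correlation of that part.

Our second contribution answers the question for binary classification (Theorem 4.4). Stability changes the leading term of the sample complexity. That term also depends on $\epsilon$, and its form changes at $c=2-3\epsilon$.

Our third contribution applies to every task and every bounded loss (Theorem 4.6). Stability multiplies the number of bits in the information-theoretic generalization bound by an explicit factor $\psi(c)<1$, which is the best possible.

## 2 Preliminaries

**Sampling as Encoding.** We follow [4]. Regions $W^k=(W_1,\dots,W_k)$ are drawn i.i.d. from a law $P$ on $\mathcal W$. A possibly randomized strategy $\mathcal S$ selects from them a dataset $T\in\mathcal T_n:=(\{0,1\}^b)^n$. An algorithm returns $H=\mathcal A(T,\omega)$, where the seed $\omega$ is independent of $(W^k,T)$. All maps are assumed jointly measurable. For a loss $\mathsf d(w;h)\in[0,1]$, the distortion is
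$$\mathsf d(W^k;H)=\frac1k\sum_{i=1}^k\mathsf d(W_i;H).$$
The strategy is a $(k,n,d,\epsilon,\mathcal A)$ sampling if $\mathbb P[\mathsf d(W^k;H)>d]\le\epsilon$. We reserve the label $\epsilon=0$ for the average criterion $\mathbb E[\mathsf d(W^k;H)]\le d$.

**Uniform Stability.** Two datasets are *neighbors* if they differ in one position. We call $\mathcal A$ *$c$-stable* at size $n$ if all neighbors $t,t'\in\mathcal T_n$ satisfy
$$\sup_w\big|\mathbb E_\omega\mathsf d(w;\mathcal A(t,\omega))-\mathbb E_\omega\mathsf d(w;\mathcal A(t',\omega))\big|\le\beta:=c/n.$$

**Classification Task.** Let $W=(U,Y)$, where $U$ is uniform on $[0,1]$ and $Y\in\{0,1\}$ has an arbitrary conditional law. Up to isomorphism, this covers every non-atomic input law on a standard Borel space. Hypotheses are measurable maps $h:[0,1]\to\{0,1\}$, and $\mathsf d((u,y);h)=\mathbf 1\{h(u)\ne y\}$. In the language of [4], each region is a single point, and the label noise is a latent factor hidden from the hypothesis.

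A sample is stored through a fixed map $\mathcal W\to\{0,1\}^b$ that takes every value with positive probability. The strategy may list observed points in any order and with repetitions. Our lower bounds do not use this restriction on the strategy.

**Shannon's Function.** Logarithms are in base 2, and $h_2$ is the binary entropy. Let $y^*(u)$ be a most likely label, and put $\eta(u)=\mathbb P[Y\ne y^*(u)\mid U=u]$. We assume that the Bayes risk $d_B=\mathbb E\eta(U)$ is positive. A distortion above $d_B$ needs no information, so the range of interest is $0<d<d_B$.

For $\lambda\ge0$, define
$$\theta_\lambda=\frac1{1+2^\lambda},\qquad D_\lambda=\mathbb E\min\{\theta_\lambda,\eta(U)\},\qquad R_\lambda=\mathbb E\big(h_2(\eta(U))-h_2(\theta_\lambda)\big)_+.$$
The rate-distortion function of $Y$ given $U$ is the curve $R_{\rm Sh}(D_\lambda)=R_\lambda$ [5].

**Dual Total Correlation.** For a discrete tuple $T=(T_1,\dots,T_m)$, Han [6] defined
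$$\mathrm{DTC}(T)=\mathbb H(T)-\sum_{j=1}^m\mathbb H(T_j\mid T_{\setminus j}).$$

## 3 Stable Learning as Layered Lossy Compression

This section describes informally the correspondence proved in Section 4.

**Decoding:** A stable algorithm needs $1/\beta$ replacements to reverse a prediction. We erase samples in random order and group the resulting small changes into layers. The layer at *depth* $\delta$ is computed after a fraction $\delta$ of the samples has been erased.

**Codeword:** A layer is insensitive to information held by a single sample. It can use only the redundant information, which the dual total correlation measures.

**Rate:** A bit that remains usable at depth $\delta$ costs $1/(1-\delta)$ bits of the dataset. The strategy must therefore decide how accurate each layer should be.

**Excess Distortion Probability:** Stability constrains only the mean prediction. An algorithm that may fail with probability $\epsilon$ can use its failures to cancel part of the variation of its successes. This provides one layer that needs no protection.

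## 4 Theoretical Analysis

**Notation.** Limits are taken as $k\to\infty$ with $b$ fixed, unless stated otherwise. We use $0/0=0$. For $f:\mathcal W\to\mathbb R$, let
$$\|f\|_{(k)}=\int|f|\,dP+\frac1k\sum_{i=1}^k|f(W_i)|.$$
Some arguments condition on an event, which changes the law of $W^k$. We write $\Delta$ for the Kullback–Leibler divergence of that law from $P^k$.

### 4.1 Definition of Key Concepts

**Stable Sample Complexity.** We minimize the sample complexity of [4] over stable algorithms.

**Definition 4.1.** Let $n^*(k,d,\epsilon,c)$ be the least $n\ge1$ for which some algorithm $\mathcal A$, $c$-stable at size $n$, admits a $(k,n,d,\epsilon,\mathcal A)$ sampling. It is infinite if there is no such $n$. The minimum rate is $R(k,d,\epsilon,c)=bn^*(k,d,\epsilon,c)/k$.

**Stable Rate-Distortion Function.** The next definition specifies the weight $\mu$ of each layer and the slope at which the layer operates on Shannon's curve.

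**Definition 4.2.** For $c>0$ and $\epsilon\in[0,1/2]$, put
$$\sigma=\frac{1-2\epsilon}{c},\qquad \tau(\delta)=\frac{\epsilon+c\delta}{1-\epsilon},\qquad \delta_0=\min\Big\{\sigma,\frac{(c-\epsilon)_+}{2c}\Big\}.$$
Let $\mu$ be the probability measure on $[0,\sigma]$ with $\mu([0,\delta])=\tau(\delta)$, and let
$$\kappa(\delta)=\begin{cases}\tau(\delta_0)(1-\delta_0),&0\le\delta\le\delta_0,\\[2pt] \dfrac{c}{1-\epsilon}(1-\delta)_+^2,&\delta_0<\delta\le\sigma.\end{cases}$$
For $\Lambda>0$, define
$$\mathcal D(\Lambda)=\int D_{\Lambda\kappa(\delta)}\,d\mu(\delta),\qquad \mathcal R(\Lambda)=\int\frac{R_{\Lambda\kappa(\delta)}}{\kappa(\delta)}\,d\mu(\delta).\tag{1}$$
The *stable rate-distortion function* is $\mathbb R(d,\epsilon,c):=\mathcal R(\Lambda)$, where $\mathcal D(\Lambda)=d$.

Both functions in (1) are finite and continuous, since $R_\lambda\le1-h_2(\theta_\lambda)=O(\lambda^2)$. As $\Lambda$ grows, $\mathcal D$ decreases from $d_B$ to
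$$d_\infty=d_B\,\frac{(1-2\epsilon-c)_+}{1-\epsilon},$$
and it decreases strictly wherever it is below $d_B$. Hence $\mathbb R$ is well defined for $d\in(d_\infty,d_B)$.

**Information Profile.** Given a random $T\in\mathcal T_n$, let $\Pi$ be an independent uniform permutation of its positions. Put
$$e_j=\mathbb H(T_{\Pi(j)}\mid T_{\Pi(1)},\dots,T_{\Pi(j-1)},\Pi),\qquad e_{n+1}=0.$$
Exchangeability and the fact that conditioning reduces entropy give $b\ge e_1\ge\dots\ge e_{n+1}$. Define
$$K(\delta)=\sum_{1\le j\le(1-\delta)n}j\,(e_j-e_{j+1}).$$
Then $K(0)=\mathbb H(T)$, and $K(\delta)=0$ for $\delta\ge1$.

### 4.2 Characterization of Sample Complexity

We first show that $K(\delta)$ bounds the information available at depth $\delta$. This result holds for any region space $\mathcal W$. Its proof is in Appendix A.2.

**Theorem 4.3.** *Fix $b$, $c>0$ and $\sigma>0$. Consider laws of $(W^k,T)$ with $T\in\mathcal T_n$, $n\to\infty$, $n=O(k)$ and $\Delta=O(k)$. Let $q_t:\mathcal W\to[0,c\sigma]$ satisfy $\|q_t-q_{t'}\|_\infty\le c/n$ for neighbors. There are random functions $G_\delta:\mathcal W\to[0,1]$, $\delta\in(0,\sigma]$, such that*
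$$\mathbb E\Big\|q_T-c\int_0^\sigma G_\delta\,d\delta\Big\|_{(k)}\to0,\qquad \mathbb I(W^k;G_\delta)\le K(\delta)+o(k)$$
*uniformly in $\delta$. In the classification task, if every $q_t$ depends only on $u$, then so does every $G_\delta$.*

Our main result follows. The converse is proved in Appendix A.3 and achievability in Appendix A.4.

**Theorem 4.4.** *Consider the classification task with $c>0$, $\epsilon\in[0,1/2]$ and $d\in(d_\infty,d_B)$. For every $b$,*
$$\liminf_{k\to\infty}R(k,d,\epsilon,c)\ge\mathbb R(d,\epsilon,c).$$
*Moreover,*
$$\lim_{b\to\infty}\limsup_{k\to\infty}R(k,d,\epsilon,c)=\mathbb R(d,\epsilon,c).$$
*If $0<d<d_\infty$, then $R(k,d,\epsilon,c)\to\infty$. For $\epsilon\in(1/2,1)$ and $d\in(0,d_B)$, both displays hold with $R_{\rm Sh}(d)$ on the right.*

The formula has two regimes, as shown in Appendix A.5.

**Corollary 4.5.** *Let $\epsilon\in[0,1/2)$ and $d\in(d_\infty,d_B)$.*

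*(i) If $c\ge2-3\epsilon$, then $\mathbb R(d,\epsilon,c)=R_{\rm Sh}(d)/(1-\sigma)$. For every $b>1/(1-\sigma)$,*
$$\frac{R_{\rm Sh}(d)}{1-\sigma}\le\liminf_{k\to\infty}R(k,d,\epsilon,c)\le\limsup_{k\to\infty}R(k,d,\epsilon,c)\le\frac{R_{\rm Sh}(d)}{1-\sigma-1/b}.$$

*(ii) If $c<2-3\epsilon$, then $\mathbb R(d,\epsilon,c)<R_{\rm Sh}(d)/(1-\sigma)_+$.*

**Interpretation of Regime (i):** With $\beta=c/n^*$, the result reads
$$n^*=\frac kb\,R_{\rm Sh}(d)+\frac{1-2\epsilon}{\beta}+O(k/b^2)+o(k).$$
Thus stability has an additive cost. The dependence on $\epsilon$ is linear and occurs at first order, so there is no strong converse. In ordinary lossy compression, $\epsilon$ first appears at order $\sqrt k$ [7].

**Interpretation of Regime (ii):** Protecting one description to the full depth $\sigma$ costs $R_{\rm Sh}(d)/(1-\sigma)_+$, which is now suboptimal. In (1), the layers deeper than $\delta_0$ receive progressively coarser descriptions.

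For example, take fair labels, $\epsilon=0$ and $c=1$. A single protected description has infinite cost. Formula (1) gives $\mathcal D(\Lambda)\asymp\Lambda^{-1/2}$ and $\mathcal R(\Lambda)\asymp\Lambda^{1/2}$ as $\Lambda\to\infty$. Hence $\mathbb R(d,0,1)\asymp1/d$ as $d\to0$, although $R_{\rm Sh}(d)\le1$.

### 4.3 Upper Bound of Generalization Gap

Let $\mathcal L(h)=\int\mathsf d(w;h)\,dP(w)$ be the population risk. Under i.i.d. sampling, stability bounds the expected gap between $\mathcal L(H)$ and $\mathsf d(W^k;H)$ by $\beta$. Theorem 4.4 shows that selecting the data can keep this gap bounded away from zero.

At rate $R$, the information-theoretic bound of [8, 9] limits the gap to $\sqrt{R\ln2/2}$. The next theorem adds the effect of stability. Its proof is in Appendix A.6.

**Theorem 4.6.** *Let $P$ and $\mathsf d\in[0,1]$ be arbitrary, and suppose $bn/k\to R\in(0,\infty)$. For any sampling strategies and any $c$-stable algorithms,*
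$$\limsup_{k\to\infty}\big|\mathbb E[\mathcal L(H)-\mathsf d(W^k;H)]\big|\le\sqrt{\frac{\psi(c)R\ln2}{2}},$$
*where*
$$\psi(c)=\begin{cases}\dfrac{c^2}{6}-\dfrac{(c-1)_+^3}{3c},&c\le2,\\[6pt]1-\dfrac1c,&c\ge2.\end{cases}$$
*For each $c$, no smaller constant than $\psi(c)$ is valid for all tasks, all $b$ and all $R$.*

**Further Results:** Stability is defined in [2, 4] by deleting a sample. Theorems 4.4 and 4.6 hold for that definition with parameter $c/(2n)$. Indeed, that condition implies $c$-stability, and the algorithms of Appendix A.4 satisfy it.

## 5 Related Work

The operational problem comes from Sugiyama and Uchida [4], who also treat pool-based sampling [10]. They fix the algorithm and study lower bounds. Masiha, Gohari, Yassaee and Aref [11] express the sharpest generalization bound under a mutual information constraint as a rate-distortion problem, without a stability constraint.

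For i.i.d. data, Dagan and Feldman [12] show that $\beta$-stable learning of a class of VC dimension $v$ with excess error $\alpha$ needs $\widetilde\Theta(v/(\alpha\beta)+v/\alpha^2)$ samples. Chakraborty, Luo and Barber [13] study the trade-off between stability and accuracy in estimation. These works concern population accuracy. Our distortion is measured on the observed regions, and our strategy designs the dependence among samples. In source coding, [14, 15] impose stability on the encoder, whereas we impose it on the decoder.

Lemma A.3 is closest to Austin's decompositions of measures by dual total correlation [16, 17], and it borrows his use of that quantity. His decompositions either lose a constant factor or require the dual total correlation to be small relative to $n$. We need constant one when it is of order $bn$, but only for one given Lipschitz map. Observing that map through Gaussian noise is a device from stochastic localization [18].

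Our construction combines successive refinement [19], priority encoding [20], synchronization strings [21] and McShane's extension [22]. The entropy accounting in Lemma A.1 is of the kind used in [20]. For Gaussian multiple descriptions, successive refinement with priority encoding is known to be within a constant of optimal [23]. Theorem 4.4 shows that it is exactly optimal for stable classification as $b\to\infty$.

## 6 Conclusion

We determined the rate-distortion function of uniformly stable binary classification under optimal sampling, in the limit of many bits per sample. Stable algorithms behave as averages of erasure-protected layers. One layer suffices when $c\ge2-3\epsilon$, and a hierarchy of layers improves on it below that threshold. The same representation gives a sharp generalization bound for selected data.

## References

1. O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
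2. A. Elisseeff, T. Evgeniou and M. Pontil. Stability of randomized learning algorithms. *JMLR*, 2005.
3. M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.
4. K. Sugiyama and M. Uchida. Supervised learning as lossy compression: Characterizing generalization and sample complexity via finite blocklength analysis. arXiv:2602.04107.
5. R. M. Gray. Conditional rate-distortion theory. Technical report, Stanford University, 1972.
6. T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 1978.
7. V. Kostina and S. Verdú. Fixed-length lossy compression in the finite blocklength regime. *IEEE Trans. Inf. Theory*, 2012.
8. D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
9. A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.
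10. K. Sugiyama and M. Uchida. Pool-based active learning as noisy lossy compression: Characterizing label complexity via finite blocklength analysis. arXiv:2602.05333.
11. S. Masiha, A. Gohari, M. H. Yassaee and M. R. Aref. Learning under distribution mismatch and model misspecification. arXiv:2102.05695.
12. Y. Dagan and V. Feldman. PAC learning with stable and private predictions. *COLT*, 2020.
13. A. Chakraborty, Y. Luo and R. F. Barber. Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701.
14. A. Montanari and E. Mossel. Smooth compression, Gallager bound and nonlinear sparse-graph codes. *ISIT*, 2008.
15. Z. Wen and A. Gohari. Stable source coding. arXiv:2601.16680.
16. T. Austin. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS*, 2018.
17. T. Austin. Multi-variate correlation and mixtures of product measures. arXiv:1809.10272.
18. A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
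19. W. Equitz and T. Cover. Successive refinement of information. *IEEE Trans. Inf. Theory*, 1991.
20. A. Albanese, J. Blömer, J. Edmonds, M. Luby and M. Sudan. Priority encoding transmission. *IEEE Trans. Inf. Theory*, 1996.
21. B. Haeupler and A. Shahrasbi. Synchronization strings: Codes for insertions and deletions approaching the Singleton bound. *STOC*, 2017.
22. E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 1934.
23. C. Tian, S. Mohajer and S. Diggavi. Approximating the Gaussian multiple description rate region under symmetric distortion constraints. *IEEE Trans. Inf. Theory*, 2009.

## A Proof of Section 4

### A.1 Preparation

**Lemma A.1.** *The function $\kappa$ is non-increasing, and it is positive for $\delta<1$. For $\delta\in[0,\sigma]\cap[0,1)$,*
$$\int_{[0,\delta]}\frac{d\mu}{\kappa}\le\frac1{1-\delta},\quad\text{with equality if }\delta\ge\delta_0.\tag{2}$$
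*Consequently, every random $T\in\mathcal T_n$ satisfies*
$$\int\frac K\kappa\,d\mu\le bn.\tag{3}$$

*Proof.* We have $\tau(\delta_0)>0$ and $\delta_0\le1/2$, which gives positivity. If $\delta_0<\sigma$, then $\epsilon+c\delta_0\ge c(1-\delta_0)$, which gives monotonicity.

The product $\tau(\delta)(1-\delta)$ increases on $[0,\delta_0]$. This proves (2) there, with equality at $\delta_0$. Beyond $\delta_0$, we have $d\mu/\kappa=d\delta/(1-\delta)^2$, so equality persists.

By (2), the coefficient of $j(e_j-e_{j+1})$ in $\int K/\kappa\,d\mu$ is at most $n/j$. Summing over $j$ gives at most $ne_1\le bn$. ∎

**Lemma A.2.** *For any joint law of $(W^k,Z)$ and any bounded measurable $\varphi_z(w)$,*
$$\mathbb E\sum_i\varphi_Z(W_i)\le\mathbb I(W^k;Z)+\Delta+k\,\mathbb E\log\int2^{\varphi_Z}dP.\tag{4}$$
*If $\varphi$ takes values in $[0,1]$, then*
$$\Big|\mathbb E\Big[\frac1k\sum_i\varphi_Z(W_i)-\int\varphi_Z\,dP\Big]\Big|\le\sqrt{\frac{(\mathbb I(W^k;Z)+\Delta)\ln2}{2k}}.\tag{5}$$

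*Proof.* The expected divergence of the conditional law of $W^k$ given $Z$ from $P^k$ equals $\mathbb I(W^k;Z)+\Delta$. Thus (4) is the Donsker–Varadhan inequality, averaged over $Z$. For (5), apply (4) to real multiples of $\varphi$, use Hoeffding's lemma, and optimize the multiple, as in [9]. ∎

**Lemma A.3.** *Suppose $n\to\infty$, $n=O(k)$, $\Delta=O(k)$ and $T\in\mathcal T_m$ with $m\le n$. Let $g_t:\mathcal W\to[0,1]$ satisfy $\|g_t-g_{t'}\|_\infty\le2n^{-3/4}$ for neighbors. There is $\widehat T\in\mathcal T_m$, generated from $T$ and independent noise, such that*
$$\mathbb I(T;\widehat T)\le\mathrm{DTC}(T)+o(k),\qquad \mathbb E\|g_T-g_{\widehat T}\|_{(k)}=o(1).$$
*The error bounds depend only on $k,n,b$ and $\Delta$.*

*Proof.* The functions $g_t$ span a finite-dimensional subspace of $L^2(P)$. Let $\Gamma$ be an independent standard Gaussian vector in it. Put $\nu=kn^{1/4}$ and $Z=\sqrt\nu\,g_T+\Gamma$, and let $\widehat T$ minimize $\|Z-\sqrt\nu\,g_t\|_2$ over $t$.

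Given $T_{\setminus j}$, any two possible laws of $Z$ have divergence at most $\nu(2n^{-3/4})^2(\log e)/2$. By convexity, this also bounds $\mathbb I(T_j;Z\mid T_{\setminus j})$. The chain rule therefore gives
$$\mathbb H(T\mid Z)\ge\sum_j\mathbb H(T_j\mid T_{\setminus j},Z)\ge\sum_j\mathbb H(T_j\mid T_{\setminus j})-2kn^{-1/4}\log e.$$
Subtracting from $\mathbb H(T)$ and using data processing proves the first claim.

Let $v=g_{\widehat T}-g_T$. Minimality gives $\sqrt\nu\|v\|_2^2\le2\langle\Gamma,v\rangle$. Given $T$, the quantity $\sqrt\nu\|v\|_2/2$ is thus bounded by a maximum of at most $2^{bn}$ centered Gaussians of variance at most one. Hence
$$\mathbb E\|v\|_2\le2\sqrt{2bn\ln2/\nu}=O(n^{-1/8}).$$

Finally, apply (4) to the pair $(T,\widehat T)$ and the function $a|v|$, where $a>0$. We have $\mathbb I(W^k;T,\widehat T)\le bn$, and $2^{ax}\le1+2^ax$ on $[0,1]$. Therefore
$$\mathbb E\frac1k\sum_i|v(W_i)|\le\frac{bn+\Delta}{ak}+\frac{2^a\log e}{a}\,\mathbb E\|v\|_2.$$
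The choice $a=(\log n)/16$ makes both terms vanish. ∎

### A.2 Proof of Theorem 4.3

Let $\beta=c/n$, and let $S_j$ consist of the first $(n-j)_+$ positions in the order $\Pi$. Define, pointwise on $\mathcal W$,
$$\phi_j(t)=\min\Big\{c\sigma,\ \beta j+\min_{t':\,t'_{S_j}=t_{S_j}}q_{t'}\Big\}.$$
The function $\phi_j(t)$ depends on $t$ only through $t_{S_j}$, and it changes by at most $\beta$ between neighbors. Also, $\phi_0(t)=q_t$, and $\phi_j(t)=c\sigma$ for $j\ge\sigma n$. Freeing one more position lowers the inner minimum by an amount in $[0,\beta]$, so $0\le\phi_{j+1}-\phi_j\le\beta$.

Put $\ell=\lceil n^{3/4}\rceil$ and
$$g^{(r)}_t=1-\frac{\phi_{(r+1)\ell}(t)-\phi_{r\ell}(t)}{\beta\ell}\in[0,1].$$
This function depends on $t$ only through $t_{S_{r\ell}}$, and it changes by at most $2/\ell$ between neighbors.

With $J=\lceil\sigma n/\ell\rceil$, telescoping gives
$$\beta\ell\sum_{r=0}^{J-1}g^{(r)}_t=q_t+(\beta\ell J-c\sigma),$$
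and the last term lies in $[0,\beta\ell)$. Writing $r(\delta)=\lceil\delta n/\ell\rceil$, we obtain
$$\Big\|q_t-c\int_0^\sigma g^{(r(\delta))}_t\,d\delta\Big\|_\infty\le2\beta\ell=o(1).\tag{6}$$

For each value of $\Pi$ and each $r$, apply Lemma A.3 to $T_{S_{r\ell}}$ and $g^{(r)}$, obtaining $\widehat T_r$. Set $G_\delta=g^{(r)}_{\widehat T_r}$ with $r=r(\delta)$. The approximation claim follows from (6) and the uniformity in Lemma A.3.

Let $m=|S_{r\ell}|$, so that $m\le(1-\delta)_+n$. If $m=0$, then $G_\delta$ is deterministic. Otherwise, the average of $\mathrm{DTC}(T_{S_{r\ell}})$ over $\Pi$ equals
$$\sum_{j\le m}e_j-me_m=\sum_{j<m}j(e_j-e_{j+1})\le K(\delta).$$
Since $\Pi$ is independent of $(W^k,T)$, data processing gives
$$\mathbb I(W^k;G_\delta)\le\mathbb I(T_{S_{r\ell}};\widehat T_r\mid\Pi)\le K(\delta)+o(k).$$
The last assertion holds because $g^{(r)}$ is built pointwise from the functions $q_t$. ∎

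### A.3 Proof of Theorem 4.4: Converse

For a random function $G:[0,1]\to[0,1]$, let
$$\mathrm{err}(G)=\mathbb E\frac1k\sum_i|Y_i-G(U_i)|.$$
This is affine in $G$ because the labels are binary.

**Step 1: One layer.** Suppose $\Delta=o(k)$ and $G$ is determined by $Z$. We claim that, for each fixed $\lambda>0$,
$$\frac1k\mathbb I(W^k;Z)+\lambda\,\mathrm{err}(G)\ge R_\lambda+\lambda D_\lambda-o(1).\tag{7}$$
Write $\theta=\theta_\lambda$, and define the tilted information
$$\jmath(u,y)=\begin{cases}\log\dfrac{1-\theta}{P(y\mid u)},&\eta(u)>\theta,\\[6pt]\lambda\mathbf 1\{y\ne y^*(u)\},&\eta(u)\le\theta.\end{cases}$$
It lies in $[0,\lambda]$. Its $P$-mean is $R_\lambda+\lambda D_\lambda$, since $\log(1-\theta)=\lambda\theta-h_2(\theta)$.

For every $p\in[0,1]$,
$$\sum_yP(y\mid u)\,2^{\jmath(u,y)-\lambda|y-p|}\le1.$$
By convexity, it suffices to check $p\in\{0,1\}$. If $\eta(u)>\theta$, the sum is $(1-\theta)(1+2^{-\lambda})=1$. Otherwise it is either $1$ or $(1-\eta)2^{-\lambda}+\eta2^\lambda$. The latter increases in $\eta$ and equals $1$ at $\eta=\theta$.

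Apply (4) to $\jmath(u,y)-\lambda|y-G(u)|$. Then apply (5) to $\jmath/\lambda$ with constant $Z$. Together these give (7).

**Step 2: Conditioning on success.** Let $0<d<d_B$. Consider $c$-stable algorithms and $(k,n,d,\epsilon,\mathcal A)$ samplings along a subsequence on which $bn/k\to R<\infty$.

First let $0<\epsilon<1$, and put $s(w^k,t)=\mathbb P_\omega[\mathsf d(w^k;\mathcal A(t,\omega))\le d]$. By Markov's inequality, the event $\{s(W^k,T)\ge1-\epsilon-1/k\}$ has probability at least $1/(k+1)$. We condition $(W^k,T)$ on this event from now on, so $\Delta\le\log(k+1)$. All entropies, including those in $K$, refer to the conditioned law.

Given $(W^k,T)$, draw $N=\lceil\sqrt k\rceil$ independent seeds from the seed law conditioned on success. Let $Z$ consist of $T$ and these seeds, and let $f$ be the average of the $N$ resulting classifiers. Each conditioned seed law has divergence $\log(1/s)$ from the original one. Hence
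$$\mathrm{err}(f)\le d,\qquad \mathbb I(W^k;Z)\le\mathbb H(T)+N\log\frac1{1-\epsilon-1/k}=K(0)+o(k).\tag{8}$$

Let $p_t(u)=\mathbb P_\omega[\mathcal A(t,\omega)(u)=1]$. For $\epsilon=0$, we do not condition, and we take $Z=T$ and $f=p_T$. Then again $\mathrm{err}(f)\le d$ and $\mathbb I(W^k;Z)\le K(0)$.

In all cases, (7) with $D_\lambda=d$ gives $R\ge R_{\rm Sh}(d)>0$. Thus $n\to\infty$. This also completes the converse for $\epsilon\ge1/2$, because $\mathbb R(d,1/2,c)=R_{\rm Sh}(d)$.

**Step 3: Decomposition.** Let $\epsilon<1/2$, and put
$$q_t=\min\{(p_t-\epsilon)_+,\,1-2\epsilon\}.$$
Stability at $w=(u,0)$ shows that $q_t$ satisfies the hypothesis of Theorem 4.3. This supplies $G_\delta$ for $\delta>0$.

If $\epsilon>0$, then $\mu$ has an atom at zero, and we also need $G_0$. Let $\bar f_i=\mathbb E[f(U_i)\mid W^k,T]$. The inequalities $s\bar f_i\le p_T(U_i)$ and $s(1-\bar f_i)\le1-p_T(U_i)$, together with $0\le\bar f_i\le1$, imply
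$$-\frac1k\le(1-\epsilon)\bar f_i-q_T(U_i)\le\epsilon+\frac1k.$$
Let $G_0$ be $((1-\epsilon)f-q_T)/\epsilon$ clipped to $[0,1]$. It is determined by $Z$. Since $\mathbb E|f(U_i)-\bar f_i|\le N^{-1/2}$,
$$\mathbb E\big|(1-\epsilon)f(U_i)-\epsilon G_0(U_i)-q_T(U_i)\big|\le\frac1k+N^{-1/2}.$$

For every $\epsilon\in[0,1/2)$, we have $(1-\epsilon)\int G_\delta\,d\mu=\epsilon G_0+c\int_0^\sigma G_\delta\,d\delta$, where the first term is absent if $\epsilon=0$. Theorem 4.3 and affinity therefore give
$$\int\mathrm{err}(G_\delta)\,d\mu(\delta)\le d+o(1).\tag{9}$$

**Step 4: Summing over layers.** Fix $\Lambda>0$ and define the non-negative function
$$X_k(\delta)=\Lambda\,\mathrm{err}(G_\delta)+\frac{K(\delta)}{k\kappa(\delta)}.$$
For $\delta<1$, use (7) with $\lambda=\Lambda\kappa(\delta)$, bounding the information by Theorem 4.3 or by (8). This yields
$$\liminf_kX_k(\delta)\ge\Lambda D_{\Lambda\kappa(\delta)}+\frac{R_{\Lambda\kappa(\delta)}}{\kappa(\delta)}.$$
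For $\delta\ge1$, we have $K(\delta)=0$, so (7) gives $\liminf_k\mathrm{err}(G_\delta)\ge D_\lambda$ for every $\lambda>0$. Letting $\lambda\downarrow0$ proves the same inequality.

Fatou's lemma, (3) and (9) now give
$$\Lambda d+R\ge\Lambda\mathcal D(\Lambda)+\mathcal R(\Lambda).$$
If $d>d_\infty$, choosing $\mathcal D(\Lambda)=d$ gives $R\ge\mathbb R(d,\epsilon,c)$. If $d<d_\infty$, letting $\Lambda\to\infty$ contradicts $R<\infty$. ∎

### A.4 Proof of Theorem 4.4: Achievability

The case $\epsilon>1/2$ follows from $\epsilon=1/2$, so assume $\epsilon\le1/2$. Fix $R'>\mathbb R(d,\epsilon,c)$. We show that $n=\lceil kR'/b\rceil$ samples suffice for all large $b$ and then all large $k$.

**Step 1: Finitely many layers.** Choose $\Lambda$ with $\mathcal D(\Lambda)<d$ and $\mathcal R(\Lambda)<R'$. Take a grid $\delta_0<\dots<\delta_L$ in $[\delta_0,\sigma]\cap[0,1)$, with $L=0$ if $\delta_0=\sigma$. Define
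$$I_0=[0,\delta_0],\qquad I_l=(\delta_{l-1},\delta_l]\quad(1\le l\le L),\qquad I_{L+1}=(\delta_L,\sigma].$$
Put $\mu_l=\mu(I_l)$, $\lambda_l=\Lambda\kappa(\delta_l)$ for $l\le L$, and $\lambda_{L+1}=0$. A sufficiently fine grid, with $\delta_L$ close to $\min\{\sigma,1\}$, satisfies $\sum_l\mu_lD_{\lambda_l}<d'$ for some $d'<d$.

Let $r_l=R_{\lambda_l}-R_{\lambda_{l+1}}\ge0$. Summation by parts, the equality in (2) and the monotonicity of $\kappa$ give
$$\sum_{l=0}^L\frac{r_l}{1-\delta_l}=\sum_{l=0}^LR_{\lambda_l}\int_{I_l}\frac{d\mu}\kappa\le\mathcal R(\Lambda)<R'.$$
Fix $\rho>0$ such that $\delta_L+2\rho<1$ and
$$\sum_{l=0}^L\frac{r_l+2\rho}{1-\delta_l-2\rho}<R'.\tag{10}$$

**Step 2: A tree of classifiers.** Given $U=u$, put $a_l=\min\{\theta_{\lambda_l},\eta(u)\}$. Define
$$V_{L+1}=y^*(u),\qquad V_l=V_{l+1}\oplus B_l,\qquad Y=V_0\oplus B,$$
using independent bits with $\mathbb P[B=1]=a_0$ and $\mathbb P[B_l=1]=(a_{l+1}-a_l)/(1-2a_l)$. Given $U$, the bit $Y\oplus V_l$ is Bernoulli$(a_l)$ and independent of $V_{\ge l}$. Therefore $(U,Y)$ has law $P$, and
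$$\mathbb P[Y\ne V_l]=D_{\lambda_l},\qquad \mathbb I(Y;V_l\mid U,V_{>l})=r_l.$$

Divide $[0,1]$ into $k^3$ equal cells. A *random rounding* of $p:[0,1]\to[0,1]$ is the classifier $\mathbf 1\{\xi(u)\le p(u)\}$, where $\xi$ is constant on cells, with independent uniform values. The $U_i$ lie in distinct cells with probability $1-o(1)$.

Build a tree whose root, at level $L+1$, carries $v_{L+1}=y^*$. Each node at level $l+1$ has $M_l=\lceil2^{k(r_l+2\rho)}\rceil$ children. Each child carries an independent random rounding $v_l$ of
$$u\mapsto\mathbb P[V_l=1\mid U=u,\ V_{>l}=v_{>l}(u)],$$
where $v_{>l}$ lists the classifiers of its ancestors. For a leaf $x$, let $f_x=\sum_{l=0}^{L+1}\mu_lv_l$ along its path.

We find a good leaf by rejection sampling. Condition on $W^k$ with distinct cells and on the path chosen so far. The children's vectors $(v_l(U_i))_{i\le k}$ are i.i.d. with the product law $Q_l$ built from $P_{V_l\mid U,V_{>l}}$. Let $P_l$ be the product law built from $P_{V_l\mid U,Y,V_{>l}}$, and let
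$$E_l=\{z\in\{0,1\}^k:P_l(z)\le2^{k(r_l+\rho)}Q_l(z)\}.$$
Accept a child with vector $z\in E_l$ with probability $2^{-k(r_l+\rho)}P_l(z)/Q_l(z)$, and reject all other children. Move to the first accepted child.

If $\pi=P_l(E_l)>0$, each $z\in E_l$ is selected with probability at least
$$P_l(z)\,\frac{1-\exp(-\pi2^{k\rho})}{\pi}\ge P_l(z)\big(1-\exp(-2^{k\rho})\big),$$
by concavity of $1-e^{-x}$. By induction, the law of $W^k$ and the selected vectors dominates $1-o(1)$ times the i.i.d. law of $(U,Y,V_0,\dots,V_L)$, restricted to distinct cells and to all the events $E_l$.

Under the i.i.d. law, $\log(P_l/Q_l)$ is a sum of $k$ i.i.d. integrable terms of mean $r_l$. The restriction therefore has probability $1-o(1)$. Apply the law of large numbers to the errors, and then fix a realization of the tree. With probability $1-o(1)$ over $W^k$, the cells are distinct and some leaf $x$ satisfies
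$$\frac1k\sum_i|Y_i-f_x(U_i)|\le d'.\tag{11}$$

**Step 3: Leaves as datasets.** Reserve
$$b_l=\Big\lceil\frac{b(r_l+2\rho)/R'+2}{1-\delta_l-2\rho}\Big\rceil$$
bits of each sample for level $l$, and $b_s=\lceil2/\rho\rceil+1$ further bits. By (10), these fit into $b$ bits when $b$ is large.

A Hamming ball of radius $\alpha n$ in $(\{0,1\}^{b_l})^n$ has at most $2^{n+b_l\alpha n}$ words. Greedy selection thus gives a code of distance at least $(\delta_l+2\rho)n$ whose size is at least
$$2^{n(b_l(1-\delta_l-2\rho)-1)}\ge M_l.$$
Encode the child index at level $l$ with this code.

Fill the $b_s$ further bits with one fixed string of length $n$ that has no increasing self-matching with $\rho n$ or more off-diagonal pairs. Such a string exists by a union bound. There are at most $4^n$ increasing matchings. The off-diagonal pairs of each form a forest on the positions, so a uniform random string satisfies $\rho n$ or more of them with probability at most $2^{-b_s\rho n}$. Finally, $4^n2^{-b_s\rho n}<1$.

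After padding with zeros, each leaf $x$ has a dataset $t_x$. Let $\mathrm{dist}(t,t')$ be $n$ minus the length of a longest common subsequence. This is a metric bounded by the Hamming distance.

Suppose that the paths to $x$ and $x'$ first separate at level $l$. A common subsequence of $t_x$ and $t_{x'}$ has at most $(1-\delta_l-2\rho)n$ diagonal pairs and fewer than $\rho n$ others. Hence
$$\mathrm{dist}(t_x,t_{x'})\ge(\delta_l+\rho)n.\tag{12}$$

**Step 4: The algorithm.** Let $\epsilon'=(\epsilon-c\rho/2)_+$. On input $t_x$, output $1-v_0$ with probability $\epsilon'$, where $v_0$ is the classifier at leaf $x$. Otherwise output a fresh random rounding of $f_x$. The mean prediction is
$$p_x=(1-\epsilon')f_x+\epsilon'(1-v_0).$$
The coefficient of $v_0$ in $p_x$ is non-negative, because $\mu_0\ge\epsilon/(1-\epsilon)$. For leaves that separate at level $l$, summing the coefficients of $v_0,\dots,v_l$ gives
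$$\|p_x-p_{x'}\|_\infty\le(1-\epsilon')\tau(\delta_l)-\epsilon'=c\delta_l+(\epsilon-\epsilon')(1+\tau(\delta_l))\le c(\delta_l+\rho).$$
By (12), this is at most $(c/n)\,\mathrm{dist}(t_x,t_{x'})$. Therefore
$$p_t=\min\Big\{1,\ \min_x\Big(p_x+\frac cn\,\mathrm{dist}(t,t_x)\Big)\Big\}$$
agrees with $p_x$ at $t_x$ and is $(c/n)$-Lipschitz for $\mathrm{dist}$. On every other dataset $t\in\mathcal T_n$, output a random rounding of $p_t$. The resulting algorithm is $c$-stable.

For the deletion version, consider a dataset of length $n-1$. Its supersequences $t\in\mathcal T_n$ are at mutual distance at most one. Rounding the pointwise midpoint of the smallest and largest of their $p_t$ gives deletion stability $c/(2n)$.

**Step 5: The strategy.** With probability $1-o(1)$, every $b$-bit string is the stored form of some observed point, so every dataset can be selected. The strategy selects $t_x$ for a leaf satisfying (11) when possible, and any available dataset otherwise.

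When the cells are distinct, Hoeffding's inequality shows that the rounding of $f_x$ has distortion at most $d$ with probability $1-o(1)$. For $\epsilon>0$, the failure probability is therefore at most $\epsilon'+o(1)$, which is eventually below $\epsilon$. For $\epsilon=0$, the expected distortion is at most $d'+o(1)$, which is eventually below $d$. ∎

### A.5 Proof of Corollary 4.5

For $\epsilon<1/2$, the condition $c\ge2-3\epsilon$ is equivalent to $\delta_0=\sigma$. In that case $\kappa\equiv1-\sigma$, and (1) gives the formula in (i).

For the finite-$b$ bound, repeat Appendix A.4 with $L=0$. Give all $b$ bits to one code of distance at least $(\sigma+\rho)n$, omit the fixed string, and use the Hamming metric. It suffices that
$$n\big(b(1-\sigma-\rho)-1\big)\ge k(r_0+2\rho)+1.$$
Now let $\rho\downarrow0$ and $r_0\downarrow R_{\rm Sh}(d)$.

In (ii), we may assume $\sigma<1$, since otherwise the right side is infinite. The function $a\mapsto\lambda a-h_2(a)$ has the unique minimizer $\min\{\theta_\lambda,\eta\}$ on $[0,\eta]$. Hence
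$$R_{\rm Sh}(d)+\lambda d\ge R_\lambda+\lambda D_\lambda,$$
with equality only if $D_\lambda=d$.

Take $\mathcal D(\Lambda)=d$ and $\lambda=\Lambda\kappa(\delta)$. Since $\kappa$ is strictly decreasing on $(\delta_0,\sigma]$, equality holds for at most one $\delta$ in that interval. Integrating against $d\mu/\kappa$ and using (2) gives $R_{\rm Sh}(d)/(1-\sigma)>\mathcal R(\Lambda)$. ∎

### A.6 Proof of Theorem 4.6

Use Definition 4.2 with $\epsilon=0$, so that $d\mu=c\,d\delta$ on $[0,1/c]$. Direct integration gives $\int\kappa\,d\mu=\psi(c)$.

Apply Theorem 4.3 to $q_t(w)=\mathbb E_\omega\mathsf d(w;\mathcal A(t,\omega))$, and apply (5) to each $G_\delta$ with $\Delta=0$. The absolute expected gap is at most
$$\sqrt{\frac{\ln2}{2k}}\int\sqrt K\,d\mu+o(1).$$
Since $K=0$ wherever $\kappa=0$, the Cauchy–Schwarz inequality and (3) give
$$\int\sqrt K\,d\mu\le\Big(\int\frac K\kappa\,d\mu\int\kappa\,d\mu\Big)^{1/2}\le\sqrt{bn\,\psi(c)}.$$
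This proves the bound.

For sharpness, take the classification task with fair labels, where $\mathcal L(h)=1/2$ for every $h$. As $\Lambda\downarrow0$, expanding (1) gives
$$\frac12-\mathcal D(\Lambda)\sim\frac{\Lambda\psi(c)\ln2}{4},\qquad \mathcal R(\Lambda)\sim\frac{\Lambda^2\psi(c)\ln2}{8}.$$
By Theorem 4.4, a gap of at least $1/2-\mathcal D(\Lambda)$ is attained at rates arbitrarily close to $\mathcal R(\Lambda)$ when $b$ is large. The ratio $(1/2-\mathcal D(\Lambda))^2/\mathcal R(\Lambda)$ tends to $\psi(c)\ln2/2$. ∎

## B Limitation

The lower bound holds for every $b$, but we match it only as $b\to\infty$. We do not determine the exact rate for fixed $b$ or the second-order term. The explicit formula is specific to binary classification, although Theorems 4.3 and 4.6 are not.

The algorithms that attain the formula read the ordered samples as code symbols and are not computationally efficient. They show that stability alone cannot imply a stronger bound valid for all $b$. A particular algorithm may need more samples.
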